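# Uniquely Solvable M-Estimators and the Smallest Jumps They Preserve

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a local M-estimator of location and scale with uniquely solvable estimating equations can be consistent at a jump of a regression function. We construct such estimators. They reject distant observations completely, have maximal breakdown point, and have exactly one solution at every distribution whose atoms all have mass below 1/2. For continuous, symmetric, bounded errors they are consistent at all sufficiently high jumps, provided a fraction $\alpha>1/2$ of the window lies on the correct side. We then prove a lower bound for all uniquely solvable M-estimators with a finite rejection point whose scores satisfy mild symmetry, shape and smoothness conditions. As $\alpha\downarrow1/2$, the height beyond which all jumps are preserved is at least $(\pi/2+o(1))(2\alpha-1)^{-1/2}$ error standard deviations. The constant $\pi/2$ is best possible.

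**Key words** Redescending M-Estimators, Uniqueness, Nonparametric Regression, Jumps, Lower Bounds.

## 1 Introduction

A regression function $\mu$ can be estimated at a point $t_0$ by applying a robust location estimator to the observations in a window around $t_0$. If $\mu$ jumps from $\theta$ to $\theta+c$ at $t_0$, these observations resemble a sample from a mixture $P_{\theta,\alpha}=\alpha P_\theta+(1-\alpha)P_{\theta+c}$. Müller (2002) derived the limit distribution of any estimator that is asymptotically linear at this mixture. It is consistent exactly when its functional satisfies $\hat\theta(P_{\theta,\alpha})=\theta$.

The examples in that paper have complementary defects. The median and the Cauchy estimator never discard the observations from the wrong side, so they are in general biased at a jump (see also Arias-Castro and Donoho 2009). Least trimmed squares can be consistent for bounded errors and high jumps. However, its objective function may have several local minima, and for uniform errors even the global minimum is not unique. Moreover, Assumption C of Müller (2002) forces a positive density, so that the limit theorem does not cover bounded errors.

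The known uniqueness theorems do not resolve this conflict. Copas (1975) proved uniqueness for the Cauchy estimator when location and scale are estimated together, and Kent and Tyler (1991) treated the $t$ likelihoods. Dudley, Sidenko and Wang (2009) remark that the $t$ functionals are the only redescending M-functionals known to be unique on a satisfactorily large domain. None of them has a finite rejection point.

For estimators that have one, the results we know require symmetry or unimodality (Freedman and Diaconis 1982, Mizera 1994, Tatsuoka and Tyler 2000) or closeness to a model (Salibian-Barrera and Zamar 2004). Otherwise a root is selected by an auxiliary rule (Clarke 1983), or the estimator is built in several steps (Davies 1998).

We show that two estimating equations suffice to combine complete rejection, maximal breakdown point and uniqueness. We then find the sharp limit, for small majorities, on the jumps that such equations can preserve.

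## 2 The model and the estimators

We keep the notation of Müller (2002). The observations are $Y_{nN}=\mu(t_{nN})+Z_{nN}$, $n=-N,\dots,N$, with independent errors of distribution $P$. We have $\mu=\mu_1$ for $t\le t_0$ and $\mu=\mu_2$ for $t>t_0$. Put $\theta=\mu_1(t_0)$ and $c=\mu_2(t_0)-\theta$, and let $P_\theta$ be $P$ shifted by $\theta$.

Given scores $\Psi=(\psi,\chi):\mathbb R\to\mathbb R^2$ and a distribution $Q$, consider the equations

$$F_Q(m,\sigma):=\int\Psi\Big(\frac{y-m}{\sigma}\Big)\,Q(dy)=0,\qquad m\in\mathbb R,\ \sigma>0.\tag{1}$$

Let $\mathcal Q$ be the weakly open set of distributions whose atoms all have mass below $1/2$. We call $\Psi$ *uniquely solvable* if (1) has exactly one solution $T(Q)=(\hat\theta(Q),\hat\sigma(Q))$ for every $Q\in\mathcal Q$. The estimator $\hat\theta_N$ is $\hat\theta$ evaluated at the empirical distribution of the window. If one value occurs more than $N$ times, we take that value instead.

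Our scores have the form

$$\psi=\sin\phi,\qquad \chi=-\cos\phi,\tag{2}$$

where the *phase* $\phi$ increases from $-\pi$ to $\pi$. The standardized data are thus wrapped around a circle, and (1) puts their mean at its center.

The phase $2\arctan x$ gives the Cauchy estimator, for which this picture is known (Douady and Earle 1986, McCullagh 1996). Our main examples are given by

$$\phi_\gamma'(x)=A_\gamma\,(1-x^2)_+^{\gamma},\qquad \phi_\gamma(\pm1)=\pm\pi,\qquad\gamma>0.\tag{3}$$

For instance, $\phi_1(x)=\frac\pi2(3x-x^3)$ on $[-1,1]$. As $\gamma\downarrow0$ we have $A_\gamma\downarrow\pi$, and $\psi$ tends to the sine score of Andrews et al. (1972). The limiting scores are not uniquely solvable: for equal masses at $0$ and $\pm2/3$, every $(m,1)$ with $|m|\le1/3$ solves (1).

## 3 Behavior at jumps

We use the following assumptions.

A) $t_{nN}=t_{0N}+nh_N/N$ with $0<h_N\to0$. Exactly $\lceil(2N+1)\alpha\rceil$ of these points are at most $t_0$, where $\alpha\in(0,1)$.

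B) $\mu_1$ and $\mu_2$ are continuously differentiable, and $P$ has no atoms.

C) $\psi$ is odd and $\chi$ is even. Both are continuous on $\mathbb R$ and twice continuously differentiable on $(-1,1)$. On $(0,1)$ we have $\psi>0$ and $\chi'>0$, and on $[1,\infty)$ we have $\psi=0$ and $\chi=1$. Moreover, $\psi'(0)>0$ and $\chi(0)=-1$.

D) $\Psi$ has the form (2), where $\phi$ is odd and continuously differentiable with $\phi(\infty)=\pi$. For some $k\in(0,\infty]$, the derivative $\phi'$ is positive exactly on $(-k,k)$, and $1/\phi'$ is strictly convex there.

Assumption D) describes our construction. Assumption C) describes the class for the lower bound, and it requires no relation such as (2) between $\psi$ and $\chi$. The examples (3) satisfy both.

In C), the rejection point 1 is a normalization, and the value $\chi(0)=-1$ is dictated by the problem. If $\chi(0)<-1$, two tight symmetric clusters of equal mass give two solutions. If $\chi(0)>-1$, no solution can reject a minority of mass close to $1/2$.

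**Theorem 1** *Under Assumption D) the following hold.*

*a) $\Psi$ is uniquely solvable, and $T$ is weakly continuous on $\mathcal Q$.*

*b) For independent sampling from any $Q\in\mathcal Q$, the estimator $\hat\theta_N$ is asymptotically linear. Its influence function $I_Q$ is bounded and has a bounded continuous derivative.*

*c) $\hat\theta_N$ stays bounded when at most $N$ of the $2N+1$ observations are replaced by arbitrary values.*

For the Cauchy phase, $1/\phi'(x)=(1+x^2)/2$, so part a) contains Copas's uniqueness theorem.

Now let $\Psi$ satisfy C), let $P$ be symmetric about 0 without atoms, and let $\alpha>1/2$. The function $\sigma\mapsto\int\chi(z/\sigma)P(dz)$ decreases continuously from $1$ to $-1$, strictly wherever it is below 1. Hence there is a unique $\sigma_\alpha$ with

$$\int\chi(z/\sigma_\alpha)\,P(dz)=-\frac{1-\alpha}{\alpha}.\tag{4}$$

Write $\ell=\sup\operatorname{supp}P$.

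**Theorem 2** *Suppose that A) and B) hold, and that $\Psi$ is uniquely solvable and satisfies C) or D). Then $\hat\theta_N\to\hat\theta(P_{\theta,\alpha})$ in probability. Furthermore:*

*a) Under D), with $I=I_{P_{\theta,\alpha}}$,*

$$\hat\theta_N=\hat\theta(P_{\theta,\alpha})+h_NB+\frac{W_N}{\sqrt{2N+1}}+o_P(h_N+N^{-1/2}).$$

*Here*

$$B=-\alpha^2\mu_1'(t_0)\int I'\,dP_\theta+(1-\alpha)^2\mu_2'(t_0)\int I'\,dP_{\theta+c},$$

*and $W_N$ is asymptotically normal with mean 0 and variance $\alpha\operatorname{Var}_{P_\theta}I+(1-\alpha)\operatorname{Var}_{P_{\theta+c}}I$.*

*b) Under C), let $P$ be symmetric with $\ell<\infty$, let $\alpha>1/2$, and let $|c|>\ell$. Then $\hat\theta(P_{\theta,\alpha})=\theta$ if and only if*

$$|c|\ge c^*(\alpha,P):=\ell+\sigma_\alpha .$$

*c) Under C) and D), let $P$ be symmetric, possibly with unbounded support, and let $\alpha>1/2$. Then, as $|c|\to\infty$,*

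$$\hat\theta(P_{\theta,\alpha})-\theta=O\big(P\{z:|z|\ge|c|-2\sigma_\alpha\}\big).$$

For $h_N=(2N+1)^{-1/2}$, part a) is Müller's limit law after an integration by parts. For our estimators it needs no density, and asymptotic linearity is proved rather than assumed. In particular it applies to bounded errors, where b) gives consistency without unimodality. The Cauchy estimator has no such property. Its score is positive on $(0,\infty)$, so for these errors $m=\theta$ never solves (1) when $|c|>\ell$.

The next theorem bounds the critical height from below. Let $c^*(\alpha)$ be the supremum of $c^*(\alpha,P)$ over all symmetric $P$ on $[-1,1]$ without atoms. Write $\operatorname{sd}(P)$ for the standard deviation of $P$.

**Theorem 3** *Let $\Psi$ satisfy C) and be uniquely solvable.*

*a) We have $\chi''(0)\ge\pi^2$. For every symmetric $P$ with bounded support and without atoms,*

$$\lim_{\alpha\downarrow1/2}\sqrt{2\alpha-1}\;c^*(\alpha,P)=\frac{\sqrt{\chi''(0)}}{2}\operatorname{sd}(P)\ \ge\ \frac\pi2\operatorname{sd}(P).$$

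*b) For every $\alpha\in(1/2,1)$,*

$$c^*(\alpha)\ge1+\frac{2\alpha}{\sqrt{2\alpha-1}}.$$

*c) The examples (3) satisfy $\chi''(0)=A_\gamma^2$ and*

$$c^*(\alpha)\le1+\frac{A_\gamma}{\arccos((1-\alpha)/\alpha)}.$$

*Since $A_\gamma\downarrow\pi$, the constants in a) are best possible.*

Put $\vartheta=\arccos((1-\alpha)/\alpha)$. By b) and c), the infimum of $c^*(\alpha)$ over the class lies between $1+2/\sin\vartheta$ and $1+\pi/\vartheta$. These bounds differ by a factor below $\pi/2$, and both tend to 3 as $\alpha\uparrow1$. We do not determine the exact infimum for fixed $\alpha$.

For a centered window of half-width $h$ at distance $\delta$ from the jump, $2\alpha-1$ is asymptotically $\delta/h$. Thus a high jump is blurred over a distance of at least $(1-o(1))\,h\,(\pi\operatorname{sd}(P)/(2c))^2$ on either side.

This loss is caused by uniqueness. Under C) alone, formula (12) below allows $c^*(\alpha)$ to be close to 2 for any given $\alpha$. The theorem makes no claim about least trimmed squares or about estimators built in several steps.

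## 4 Proofs of the theorems

### 4.1 The construction

We deduce uniqueness from nondegeneracy at every root together with control at the boundary. This strategy is familiar from likelihood equations (Copas 1975, Mäkeläinen, Schmidt and Styan 1981).

**Lemma 1** *Under D), the Jacobian of $F_Q$ is nonsingular at every solution of (1) with $Q\in\mathcal Q$.*

*Proof* After an affine change of variables the solution is $(0,1)$. If the Jacobian is singular, there is $(\beta_0,\beta_1)\ne0$ such that $w(x)=(\beta_0+\beta_1x)\phi'(x)$ satisfies

$$\int e^{i\phi}\,dQ=0,\qquad\int w\,e^{i\phi}\,dQ=0.\tag{5}$$

Suppose first that $\beta_0=0$. Since $x\phi'(x)\sin\phi(x)>0$ for $0<|x|<k$, the second equation concentrates $Q$ on $\{0\}\cup\{|x|\ge k\}$. The first then gives $Q(\{0\})=1/2$, which is excluded.

We may therefore take $\beta_0=1$ and, after reflecting $Q$ if necessary, $\beta_1\ge0$. We have $w(0)>0$, and $w(x)\to0$ as $x\to\pm k$. For $k=\infty$ the latter holds because $\phi'$ is integrable and decreasing on $(0,\infty)$.

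For $x_1\in(-k,0)$, define $x_2\in(0,k)$ by $\phi(x_2)=\phi(x_1)+\pi$. As $x_1$ runs from $-k$ to $0$, the difference $w(x_2)-w(x_1)$ passes from $w(0)$ to $-w(0)$. So we can choose $x_1$ with $w(x_1)=w(x_2)=:w_0$. Since $x_2>0$, we have $w_0>0$.

The function $1+\beta_1x-w_0/\phi'(x)$ is strictly concave on $(-k,k)$ and vanishes at $x_1$ and $x_2$. Hence $w-w_0$ is positive on $(x_1,x_2)$ and negative on $\mathbb R\setminus[x_1,x_2]$. The function $\sin(\phi-\phi(x_1))$ has the same signs. But (5) gives

$$\int(w-w_0)\sin(\phi-\phi(x_1))\,dQ=0.$$

So $Q$ is concentrated on two points, contrary to $Q\in\mathcal Q$. □

**Lemma 2** *Assume C) or D). If $Q_j\to Q\in\mathcal Q$ weakly and $F_{Q_j}(m_j,\sigma_j)=0$, then $(m_j,\sigma_j)$ stays in a compact subset of $\mathbb R\times(0,\infty)$. Every limit point solves $F_Q=0$.*

*Proof* Suppose the sequence is unbounded. Along a subsequence, $(y-m_j)/\sigma_j$ tends to a constant $x_0\in[-\infty,\infty]$, locally uniformly in $y$. Tightness gives $F_{Q_j}(m_j,\sigma_j)\to\Psi(x_0)\ne0$, a contradiction.

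Suppose next that $\sigma_j\to0$ and $m_j\to y_0$ along a subsequence. Choose a closed neighborhood $U$ of $y_0$ with $Q(U)<1/2$. Outside $U$ we have $\chi((y-m_j)/\sigma_j)\to1$ uniformly, and $\chi\ge-1$ everywhere. The second component of $F_{Q_j}(m_j,\sigma_j)$ therefore has lower limit at least $1-2Q(U)>0$, again a contradiction.

The last assertion holds because the integrands converge uniformly along a convergent subsequence. □

*Proof of Theorem 1* a) Let $Q_0$ be the standard normal distribution, with density $f$. The first component of $F_{Q_0}$ is

$$\int_0^\infty\psi(x/\sigma)\,\big(f(m+x)-f(m-x)\big)\,dx,$$

which has the sign of $-m$. For $m=0$, the second component decreases strictly from 1 to $-1$ in $\sigma$. So $Q_0$ has exactly one solution.

For $Q\in\mathcal Q$, the segment $(1-s)Q_0+sQ$, $0\le s\le1$, lies in $\mathcal Q$. By Lemma 2, the triples $(s,m,\sigma)$ that solve (1) form a compact set. By Lemma 1 and the implicit function theorem, the number of solutions is finite and locally constant in $s$. Hence it equals one. Continuity follows from Lemma 2.

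b) Let $J$ be the Jacobian of $F_Q$ at $T(Q)$, and let $Q_j\to Q$ weakly. The functions $\Psi'(x)$ and $x\Psi'(x)$ are continuous and vanish at infinity. So the Jacobians of $F_{Q_j}$ tend to $J$ uniformly on the segment from $T(Q)$ to $T(Q_j)$. Integrating along this segment gives

$$T(Q_j)-T(Q)=-(J^{-1}+o(1))\,F_{Q_j}(T(Q)).\tag{6}$$

By the subsequence principle, (6) holds with $o_P(1)$ for random $Q_j$ that converge weakly in probability. For empirical distributions this proves b), with $I_Q(y)$ equal to the first component of $-J^{-1}\Psi((y-\hat\theta(Q))/\hat\sigma(Q))$.

c) If the solutions were unbounded, then, as in Lemma 2, the unit vectors $\Psi$ of $N+1$ unchanged observations would have a common limit along a subsequence. The other $N$ unit vectors cannot cancel them. In the exceptional case, a value occurring more than $N$ times is one of the unchanged observations. □

*Proof of Theorem 2* By A), B) and Chebyshev's inequality, the empirical distribution $\hat Q_N$ tends weakly in probability to $P_{\theta,\alpha}\in\mathcal Q$. Lemma 2 and uniqueness give the first assertion.

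a) Uniformly in $n$, we have $t_{nN}-t_0=h_N(n/N+1-2\alpha+O(1/N))$. The sums of $(t_{nN}-t_0)/((2N+1)h_N)$ over the left and right parts of the window therefore tend to $-\alpha^2$ and $(1-\alpha)^2$. A first-order expansion yields

$$\mathrm E\int I\,d\hat Q_N=h_NB+o(h_N)+O(1/N).$$

The same calculation shows that $F_{\hat Q_N}(T(P_{\theta,\alpha}))=O_P(h_N+N^{-1/2})$. Now use (6) and Lindeberg's theorem for the bounded variables $I(Y_{nN})$.

b) We may take $\theta=0$ and $c>\ell$. If $c\ge\ell+\sigma_\alpha$, then $(0,\sigma_\alpha)$ solves (1), by symmetry and (4).

Conversely, let $(0,\sigma)$ be a solution. The first equation reduces to $\int\psi((z+c)/\sigma)P(dz)=0$, which forces $c-\ell\ge\sigma$. The second equation then reduces to (4), so $\sigma=\sigma_\alpha$.

c) Take $\theta=0$, and let $Q$ be $\alpha P$ plus an atom of mass $1-\alpha$ at $2\sigma_\alpha$. Then $Q\in\mathcal Q$ and $T(Q)=(0,\sigma_\alpha)$. Obtain $Q_c$ from $P_{0,\alpha}$ by moving the part of $(1-\alpha)P_c$ outside $[-2\sigma_\alpha,2\sigma_\alpha]$ to the point $2\sigma_\alpha$.

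The total variation distance between $Q_c$ and $Q$ is at most $\eta=P\{z:|z|\ge|c|-2\sigma_\alpha\}$. By (6), $T(Q_c)=(0,\sigma_\alpha)+O(\eta)$. For large $|c|$, this solution rejects the moved mass in both its old and its new position. Hence $T(Q_c)=T(P_{0,\alpha})$. □

### 4.2 The lower bound

From now on $\Psi$ satisfies C) and is uniquely solvable. Write $g=-\chi$ and $\Gamma=(\psi,g)$. The curve $\Gamma$ avoids the origin and meets every ray from it. Its convex hull $K$ contains the origin in its interior.

**Lemma 3** *We have $K=-K$, and $\Gamma(\mathbb R)$ is the boundary of $K$.*

*Proof* Suppose that $-\Gamma(x)$ is interior to $K$ for some $x\ne0$. Then it is interior to the convex hull of finitely many points $\Gamma(y_j)$, and by continuity we may take all $y_j\ne x$. Fix $w>1/2$ close to $1/2$. For all small $\eta>0$, this hull still contains

$$-\frac{w}{2(1-w)}\big(\Gamma(x-\eta)+\Gamma(x+\eta)\big).$$

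Hence $(0,1)$ solves (1) for some $Q\in\mathcal Q$ with mass $w/2$ at each of $x\pm\eta$ and total mass $1-w$ on the $y_j$.

Choose $\xi\in(0,1)$ with $g(\xi)=(1-w)/w$. For small $\eta$, the pair $(x,\eta/\xi)$ rejects all the $y_j$ and is a second solution. This contradiction shows that $-\Gamma(x)$ is not interior to $K$. By continuity the same holds for $x=0$.

Every ray thus contains a point of $-K$ that is not interior to $K$. This gives $K\subset-K$, hence $K=-K$. It follows that $\Gamma$ lies on the boundary of $K$. Since it meets every ray, it covers the boundary. □

For $z\in[0,1]$, define $\bar z\in[0,1]$ by $g(\bar z)=-g(z)$, and put $d(z)=z+\bar z$. The map $z\mapsto\bar z$ is a continuous decreasing involution, twice continuously differentiable on $(0,1)$, and $d(0)=1$. Lemma 3 gives

$$\Gamma(\bar z)=-\Gamma(-z).\tag{7}$$

For $|x|<1$, let $\nu(x)=(u(x),v(x))$ be an outer normal of $K$ at $\Gamma(x)$, scaled so that $\nu\cdot\Gamma=1$. Then $\nu\cdot\Gamma'=0$. Since $\Gamma'\ne0$, the vectors $\Gamma$ and $\Gamma'$ are linearly independent. So $D=\psi'g-\psi g'$ never vanishes, and it is positive because $D(0)=\psi'(0)$.

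Thus $\nu=(-g',\psi')/D$ is continuously differentiable, with $u$ odd and $v$ even. Since $\nu'\cdot\Gamma=0$, there is a continuous function $\lambda$ such that

$$\psi'=Dv,\quad g'=-Du,\quad u'=\lambda g,\quad v'=-\lambda\psi,\qquad u\psi+vg=1.\tag{8}$$

As $\nu(x)\cdot\Gamma$ is maximal at $x$, we can define an even function $q\ge0$ by

$$q^2=-\nu\cdot\Gamma''=\nu'\cdot\Gamma'=\lambda D.$$

In particular, $q(0)^2=\chi''(0)$.

**Lemma 4** *For each $y\in[0,1]$, the function*

$$G(z,y)=\nu(-z)\cdot\Gamma\big(-z+y\,d(z)\big)$$

*is nondecreasing in $z\in[0,1)$.*

*Proof* It suffices to treat $0<y<1$. For $s>0$, put $z=\bar s$ if $s<1$ and $z=0$ otherwise, so that $\Gamma(s)=-\Gamma(-z)$. Define

$$H(s)=\nu(-z)\cdot\Gamma(-z+y(s+z)).$$

This function is continuous, satisfies $|H|\le1$, and equals $-1$ for $s\ge1/y$. We must show that it is nonincreasing. If it is not, there are $s_1<s_2<s_3$ and $\beta\in(-1,1)$ with

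$$H(s_1)<\beta,\qquad H(s_2)>\beta,\qquad H(s_3)<\beta.$$

Let $Q_\eta$ have masses proportional to $1$, $1+\beta\eta$ and $\eta$ at the points $0$, $1$ and $y$. For small $\eta>0$ it belongs to $\mathcal Q$. We describe $(m,\sigma)$ by the standardized positions $x<s$ of the points 0 and 1, and write $x=-z+\eta\xi$. Then (1) becomes

$$\eta^{-1}\big(\Gamma(x)+(1+\beta\eta)\Gamma(s)\big)+\Gamma(x+y(s-x))=0.$$

For any fixed $M$, the left side converges as $\eta\to0$, uniformly for $s\in[s_1,s_3]$ and $|\xi|\le M$, to

$$\xi\,\Gamma'(-z)-\beta\,\Gamma(-z)+\Gamma(-z+y(s+z)).$$

In the basis $\Gamma(-z),\Gamma'(-z)$, this vector has coordinates $H(s)-\beta$ and $\xi+R(s)$, where $R$ is continuous.

We use the Poincaré–Miranda theorem (Miranda 1940): a continuous map from a rectangle to $\mathbb R^2$ has a zero if each coordinate has opposite signs on the corresponding pair of opposite sides. Take $M>\max_{[s_1,s_3]}|R|$ and $\eta$ small. The theorem gives one solution with $s_1<s<s_2$ and another with $s_2<s<s_3$. This contradicts uniqueness. □

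Let $z_*$ be the zero of $g$ in $(0,1)$, so that $\bar z_*=z_*$.

**Lemma 5** *On $[0,1)$, the product $qd$ is positive and nonincreasing. On $(0,z_*]$ we have $d'\le0$. Moreover, $v>0$ on $[0,z_*)$ and $v(z_*)=0$.*

*Proof* As $y\downarrow0$,

$$G(z,y)=1-\tfrac12q(z)^2d(z)^2y^2+o(y^2).$$

So $qd$ is nonincreasing by Lemma 4. Differentiating (7) and $\nu(\bar z)=-\nu(-z)$ gives $q(z)=q(\bar z)\,|\bar z'|$.

If $q$ had a zero in $[0,1)$, it would vanish near 1, hence near 0, and hence everywhere. Then (8) would give $u\equiv u(0)=0$, contrary to $g'<0$ on $(0,1)$. So $q>0$ and $\lambda>0$.

For $0<z\le z_*$ we have $z\le\bar z$ and $d(z)=d(\bar z)$. Hence $|\bar z'|=q(z)/q(\bar z)\ge1$, that is, $d'\le0$.

Finally, $\psi(\bar z)=\psi(z)$ implies $\psi'(z_*)=0$, so $v(z_*)=0$. By (8), $v$ is strictly decreasing on $[0,z_*]$. □

On $(0,z_*)$ define

$$\varepsilon=-\frac{zd'}{d},\quad \tau=\frac zd,\quad a=\frac\psi g,\quad b=\frac uv,\quad \kappa=\frac ba,\quad p=\frac{\psi'}g,\quad r=-\frac{v'}u .$$

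Then $\varepsilon\ge0$, and the other functions are positive. The function $\tau$ increases from 0 to $1/2$, with $\tau'=(1+\varepsilon)/d$. From (8) we obtain $vg=1/(1+ab)$ and

$$a'=p(1+ab),\quad b'=r(\kappa+b^2),\quad \frac{\kappa'}\kappa=\frac{(r-p)(1+ab)}a,\quad q^2=pr\kappa.\tag{9}$$

The same formulas define $a$ and $b$ as odd functions, and $p$ as an even function, on $(-z_*,z_*)$.

We now differentiate the assertion of Lemma 4. Let $|x|\le z$ with $0<z<z_*$, and put $y=(x+z)/d(z)\in[0,1]$. Then $G(z,y)=-u(z)\psi(x)+v(z)g(x)$. For fixed $y$, the derivative of $x$ with respect to $z$ is $-V$, where

$$V=1+\varepsilon(z)(1+x/z).$$

By (8), the inequality $\partial_zG\ge0$ reads

$$\lambda(z)\big[\psi(z)g(x)+g(z)\psi(x)\big]\le V\,D(x)\big[u(z)v(x)+v(z)u(x)\big].$$

Dividing by $u(z)g(x)$ gives

$$r(z)\Big(1+\frac{a(x)}{a(z)}\Big)\le\Big(1+\varepsilon(z)\Big(1+\frac xz\Big)\Big)\,p(x)\Big(1+\frac{b(x)}{b(z)}\Big).\tag{10}$$

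Bounding $V$ by $1+2\varepsilon(z)$ and adding the inequalities for $x$ and $-x$, we also get

$$r(z)\le(1+2\varepsilon(z))\,p(x),\qquad0\le x\le z.\tag{11}$$

**Lemma 6** *We have $\chi''(0)\ge\pi^2$.*

*Proof* Put $L=q(0)=\sqrt{\chi''(0)}$. By Lemma 5, $q\le L/d$.

Since $b=\chi'/\psi'$, the function $\kappa$ extends continuously to 0, with $\kappa(0)=L^2/p(0)^2>0$. Also $\kappa=ug/(v\psi)$ has a finite limit at $z_*$, because $v'(z_*)<0$. Define

$$\kappa^*(z)=\max_{0\le x\le z}\kappa(x),\qquad \Omega=\arctan\frac{b}{\sqrt{\kappa^*}}.$$

Both functions are locally Lipschitz on $(0,z_*)$. The function $\Omega$ tends to $0$ at the left endpoint and to $\pi/2$ at the right endpoint. We claim that $\Omega'\le L\tau'$ at every $z$ where $\kappa^*$ is differentiable.

*Case 1: $\kappa(z)=\kappa^*(z)$.* Here $\kappa^*-\kappa$ has a minimum, so $\kappa'(z)=(\kappa^*)'(z)\ge0$. By (9), $r\ge p$ and therefore $p\sqrt\kappa\le q$ at $z$. Also $\Omega$ has the same derivative at $z$ as $\arctan(b/\sqrt\kappa)=\arctan\sqrt{ab}$. Using (9), and (11) with $x=z$, we find

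$$\Omega'=\frac{\sqrt\kappa\,(p+r)}2\le(1+\varepsilon)\,p\sqrt\kappa\le(1+\varepsilon)\,q\le L\tau'.$$

*Case 2: $\kappa(z)<\kappa^*(z)$.* Here $\kappa^*$ is constant near $z$ and equals $\kappa(x)$ for some $x\in[0,z)$. Either $x=0$, or $\kappa'(x)=0$ and hence $p(x)=r(x)$. In both situations,

$$p(x)\sqrt{\kappa(x)}=q(x).$$

Since $\kappa(x)>\kappa(z)$, we have $a(x)/a(z)\le b(x)/b(z)<1$. So (10), applied at $-x$, yields $r(z)\le(1+\varepsilon(z))\,p(x)$. By (9) and $d(x)\ge d(z)$,

$$\Omega'(z)=r\sqrt{\kappa^*}\;\frac{\kappa+b^2}{\kappa^*+b^2}\le(1+\varepsilon(z))\,q(x)\le\frac{(1+\varepsilon(z))L}{d(x)}\le L\tau'(z).$$

This proves the claim. Integration over $(0,z_*)$ gives $\pi/2\le L/2$. □

**Lemma 7** *For $0\le y\le1/2$ we have $g(y)\le\sqrt{1-4y^2}$.*

*Proof* Since $a'\ge p$, we have $\min_{[0,x]}p\le a(x)/x$. Thus (11) gives

$$r(z)\le(1+2\varepsilon(z))\,\frac{a(x)}x,\qquad 0<x\le z<z_*.$$

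Taking $x=z$ and using $u'/u=r/a$, we see that $u(z)d(z)^2/z$ is nonincreasing. Therefore, for $x\le z<z_*$,

$$-v'(z)=r(z)u(z)\le\frac{a(x)u(x)}{\tau(x)^2}\,\frac{(1+2\varepsilon(z))\,z}{d(z)^2}\le\frac{a(x)u(x)}{\tau(x)^2}\,(\tau^2)'(z).$$

Integrating from $x$ to $z_*$ gives $1/(ab)\le1/(4\tau^2)-1$ at $x$. Since $vg=1/(1+ab)$, this says

$$v(x)g(x)\le1-4\tau(x)^2.$$

Given $y\in(0,1/2)$, choose $x$ with $\tau(x)=y$. Lemma 4 gives $g(y)=G(0,y)\le G(x,y)=v(x)$. Also $g(y)\le g(x)$, because $d(x)\le1$ implies $y\ge x$. Hence $g(y)\le\sqrt{v(x)g(x)}\le\sqrt{1-4y^2}$. The endpoints follow by continuity. □

*Proof of Theorem 3* a) Equation (4) can be written as

$$\int\big(1+\chi(z/\sigma_\alpha)\big)\,P(dz)=\frac{2\alpha-1}{\alpha}.$$

As $\alpha\downarrow1/2$, we have $\sigma_\alpha\to\infty$, and the left side equals $(\chi''(0)+o(1))\operatorname{sd}(P)^2/(2\sigma_\alpha^2)$. This gives the limit, and Lemma 6 gives the inequality.

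b) Define $x_\alpha\in(0,1)$ by $g(x_\alpha)=(1-\alpha)/\alpha$. By (4), $\sigma_\alpha\le1/x_\alpha$ for every admissible $P$ on $[-1,1]$. If $P$ is concentrated on $1-\eta\le|z|\le1$, then $\sigma_\alpha\ge(1-\eta)/x_\alpha$. Hence

$$c^*(\alpha)=1+1/x_\alpha.\tag{12}$$

By Lemma 7, $x_\alpha<1/2$ and

$$4x_\alpha^2\le1-\Big(\frac{1-\alpha}\alpha\Big)^2=\frac{2\alpha-1}{\alpha^2}.$$

c) The examples (3) satisfy C), and they are uniquely solvable by Theorem 1. They have $\chi''(0)=\phi_\gamma'(0)^2=A_\gamma^2$. Finally,

$$\arccos\frac{1-\alpha}\alpha=\phi_\gamma(x_\alpha)\le A_\gamma x_\alpha,$$

and (12) gives the stated bound. □
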